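\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheoremstyle{st}{6pt}{6pt}{\itshape}{\parindent}{\scshape}{.}{.5em}{}
\newtheoremstyle{rk}{6pt}{6pt}{}{\parindent}{\scshape}{.}{.5em}{}
\theoremstyle{st}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{rk}
\newtheorem{remark}{Remark}

\title{Non-elliptical scale-mixed stable distributions as limits of stopped random sums with finite covariance: the critical exponent $3/2$ in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

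Sums of centered independent identically distributed random vectors with a finite nonsingular covariance matrix are considered, the number of summands being a stopping time. We ask which distributions of the form $U^{1/\alpha}Y$ can be their limits. Here $Y$ is a full strictly $\alpha$-stable vector, $0<\alpha<2$, and $U\ge0$ is independent of $Y$ with $0<\E U<\infty$. The covariance matrix may be chosen freely, and the normalized number of summands is required to have a limit law with a finite logarithmic moment. In the plane a complete answer is obtained. Every such distribution is a limit if $\alpha\le3/2$. The same holds for all $\alpha$ if $Y$ is symmetric or has independent coordinates. For each $\alpha>3/2$ the exceptional laws of $Y$ form a nonempty open set, which is characterized by the sign pattern of an explicit function on the circle. In dimension three or more the admissible laws of $Y$ are nowhere dense in the weak topology for every $\alpha$. Whenever convergence is possible, the number of summands can be given the same limit law as in the elliptically contoured case. For generalized Linnik limits this is the generalized Mittag-Leffler law. The same classification describes the full strictly stable L\'evy processes that are time changes of a Brownian motion with some covariance matrix.

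\section{Introduction}

This paper deals with heavy-tailed limit laws for sums of a random number of random vectors that have a finite covariance matrix. The laws in question are scale mixtures of multivariate strictly stable distributions. They include the stable laws themselves and the multivariate generalized Linnik laws. Neither symmetry nor elliptical contours are assumed.

Korolev and Zeifman \cite{KZ} (see also \cite{KKZ}) studied the elliptically contoured members of this class. They observed that each of them is also a normal scale mixture and therefore arises from random sums in two ways. Either the summands have infinite variances, or the variances are finite and the number of summands is heavy-tailed. This is a multivariate form of the choice between the explanations of heavy tails proposed by Mandelbrot \cite{Man} and by Clark \cite{Cl}. It is argued in \cite{KZ} that the second explanation is often the more realistic one. However, Theorem 5 of \cite{KZ} also shows where this explanation ends. If the index is independent of the summands and tends to infinity, then the limit is a normal scale mixture. So no skewed law, and no other law without elliptical contours, can be obtained.

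In a stopped random walk the number of steps may depend on the steps already made. On the line this removes the restriction. Every distribution can be embedded in Brownian motion, and Monroe \cite{M78} proved that every real semimartingale is a time-changed Brownian motion. For embeddings of stable laws and L\'evy processes see \cite{M72,Reg}. In several dimensions there are obstructions, which for a given Brownian motion are described by Rost's theorem \cite{Rost}. Fourier-analytic forms of such conditions were given by Bertoin and Le Jan \cite{BL} and by D\"oring, Gonon, Pr\"omel and Reichmann \cite{DGPR}. Non-elliptical laws can also be produced by giving each coordinate its own clock \cite{BLM}, but the result is no longer a sum of a random number of vectors.

The covariance matrix of the elementary summands is usually not observed, and a heavy-tailed limit has no covariance matrix that could suggest it. Hence the question to be answered is whether \emph{some} covariance matrix works. To our knowledge, it has not been answered before for non-elliptical stable laws. Call a distribution \emph{attainable} if it is the limit of normalized stopped sums of centered i.i.d.\ vectors with some nonsingular covariance matrix, the normalized indices having a limit law with a finite logarithmic moment. Let $Z=U^{1/\alpha}Y$, where $Y$ is full and strictly $\alpha$-stable, $0<\alpha<2$, and $U\ge0$ is independent of $Y$ with $0<\E U<\infty$. The following results are proved.

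\begin{itemize}
\item In the plane, $Z$ is always attainable if $\alpha\le3/2$. It is attainable for every $\alpha$ if $Y$ is symmetric or has independent coordinates.
\item The value $3/2$ is sharp, and all the exceptions are identified. In the plane, $Z$ fails to be attainable exactly when an explicit function on the circle, computed for some nonsingular linear image of $Y$, is negative on three separate arcs. It is enough to inspect one specially chosen linear image.
\item In dimension $r\ge3$ the laws of $Y$ for which $Z$ is attainable are nowhere dense in the weak topology, whatever $\alpha$ is.
\item If $Z$ is attainable, then the indices can be given the limit law that appears in \cite{KZ} for independent indices.
\item $Z$ is attainable if and only if the L\'evy process generated by $Y$ is a time change of a Brownian motion with some covariance matrix. So Monroe's theorem extends to all full strictly $\alpha$-stable planar processes, $0<\alpha<2$, precisely when $\alpha\le3/2$.
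\end{itemize}

For a fixed covariance matrix our criterion is a scale-invariant form of Rost's condition. The main work is to decide whether a suitable matrix exists. Two classical ideas are borrowed for this purpose. The function on the circle is the analogue of the indicator of an entire function of completely regular growth \cite{Lev}. The special linear image is defined by an isotropy condition on extreme points, as in John's theorem on ellipsoids \cite{John}.

Section 2 contains definitions and the passage from stopped sums to stopped Brownian motion. In Section 3 the potential and the indicator of a stable law are introduced and the main analytic result, Theorem 1, is proved. The limit theorems are in Section 4.

\section{Preliminaries}

\subsection{Notation and the limit scheme}

Throughout, $r\ge2$ and $0<\alpha<2$. We write $\Longrightarrow$ for weak convergence, $\eqd$ for equality in law and, as in \cite{KZ}, $\circ$ for a product of independent factors. The Fourier transform is $\hat f(t)=\int e^{it^\top x}f(x)\,dx$. By $B$ we denote a standard Brownian motion in $\R^r$, started at $0$, with respect to a right-continuous filtration that may be larger than its own.

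Let $X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^r$ with zero mean and positive definite covariance matrix $\Sigma$. Let $S_k=X_1+\ldots+X_k$ and $0<d_n\to\infty$. A \emph{stopping index} is a finite stopping time of the natural filtration of $X_1,X_2,\ldots$ A random vector $Z$ is \emph{$\Sigma$-attainable} if there are stopping indices $N_n$ and a random variable $V$ such that
\begin{equation}\label{att}
d_n^{-1/2}S_{N_n}\Longrightarrow Z,\qquad N_n/d_n\Longrightarrow V,\qquad \E\log(1+V)<\infty .
\end{equation}
It is \emph{attainable} if it is $\Sigma$-attainable for some $\Sigma$. By Lemmas 1 and 2 below, this property does not depend on $\{d_n\}$, and it depends on the law of $X_1$ only through $\Sigma$.

In the plane some restriction on the indices is needed to make the question meaningful. The walk is recurrent, so without a restriction one could draw a target at random and wait until the walk comes near it. For $r\ge3$ our results hold without the restriction, see Remark 1.

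\subsection{Strictly stable distributions and their scale mixtures}

Let $Y$ be a strictly $\alpha$-stable vector and let $Y_u$, $u\ge0$, be the L\'evy process with $Y_1\eqd Y$. Then
$$
\E\exp\{it^\top Y_u\}=e^{-u\psi(t)},\qquad \psi(yt)=y^\alpha\psi(t),\quad y>0 .
$$
By \cite[\S14]{Sato}, $\psi(t)$ is the value at $w(x)=1-e^{it^\top x}$ of the functional
\begin{equation}\label{gen}
\mathcal Aw=b^\top\nabla w(0)+\int\Gamma(d\xi)\int_0^\infty\big[w(y\xi)-w(0)-y\kappa(y)\,\xi^\top\nabla w(0)\big]\frac{dy}{y^{1+\alpha}} .
\end{equation}
Here the \emph{spectral measure} $\Gamma$ is a finite measure on the unit sphere, and $\kappa(y)$ equals $0$, $\mathbf 1(y\le1)$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. If $\alpha\ne1$, then $b=0$. If $\alpha=1$, then $\int\xi\,\Gamma(d\xi)=0$. The L\'evy measure $\Pi$ is $y^{-1-\alpha}dy\,\Gamma(d\xi)$ in polar coordinates. The vector $Y$ is \emph{full} if its law is not concentrated on an affine hyperplane, that is, if the support of $\Gamma$ spans $\R^r$.

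For any $(r\times r)$-matrix $A$, singular or not, $AY$ has the exponent $\psi(A^\top t)$ and the functional $w\mapsto\mathcal A[w(A\,\cdot)]$. Its spectral measure $\Gamma_A$ is the image of $|A\xi|^\alpha\Gamma(d\xi)$ under $\xi\mapsto A\xi/|A\xi|$.

A \emph{scale-mixed stable} vector is
\begin{equation}\label{Z}
Z=U^{1/\alpha}\circ Y,\qquad U\ge0 .
\end{equation}
Its characteristic function is $\E e^{-U\psi(t)}$. If $U=G_{\nu,1}$ has the gamma law with shape $\nu>0$ and unit scale, we get the \emph{generalized Linnik} characteristic function $(1+\psi(t))^{-\nu}$. The elliptically contoured case is $\psi(t)=(t^\top\Sigma t)^{\alpha/2}$.

For $0<\gamma<1$ let $S(\gamma,1)$ be the positive stable variable with Laplace transform $e^{-q^\gamma}$. The \emph{generalized Mittag-Leffler} variable $M_{\gamma,\nu}\eqd G_{\nu,1}^{1/\gamma}\circ S(\gamma,1)$ has Laplace transform $(1+q^\gamma)^{-\nu}$.

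\subsection{Stopped sums and stopped Brownian motion}

In this subsection $\Sigma=I$. The next two lemmas are versions of standard facts on randomized stopping times, cf.\ \cite{BC}. Call a L\'evy process $(T_u,W_u)$ in $[0,\infty)\times\R^r$ \emph{embeddable} if it can be realized so that each $T_u$ is a stopping time for $B$ and $W_u=B(T_u)$.

\begin{lemma}
{\rm(a)} If $N_n$ are stopping indices and $N_n/d_n$ is tight, then along a subsequence $(N_n/d_n,\,d_n^{-1/2}S_{N_n})\Longrightarrow(\tau,B(\tau))$, where $\tau$ is a finite stopping time.

{\rm(b)} Let $T^n_u$, $u\ge0$, be nondecreasing families of finite stopping times for standard Brownian motions $B^n$. If the finite-dimensional distributions of $(T^n_u,B^n(T^n_u))$ converge to those of a L\'evy process, then this process is embeddable.
\end{lemma}

\begin{proof}
In (b) restrict $u$ to the rationals and pass to a subsequence along which $(B^n,T^n)\Longrightarrow(B,T)$. For each $s$, the increments of $B^n$ after time $s$ are independent of the collection $(B^n(\cdot\wedge s),\,T^n_\cdot\wedge s)$. Independence is preserved by weak limits. So $B$ is a Brownian motion for the right-continuous filtration generated by $(B(\cdot\wedge s),\,T_\cdot\wedge s)$, and the $T_u$ are stopping times of this filtration. Since $B$ is continuous, $B^n(T^n_u)\Longrightarrow B(T_u)$ jointly with the other variables. It remains to extend $T$ to real $u$ by right limits. Part (a) is proved in the same way, using Donsker's theorem for $B^n(s)=d_n^{-1/2}S_{\lfloor d_ns\rfloor}$.
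\end{proof}

\begin{lemma}
For every finite stopping time $\tau$ there are stopping indices $N_n$ such that $(N_n/d_n,\,d_n^{-1/2}S_{N_n})\Longrightarrow(\tau,B(\tau))$.
\end{lemma}

\begin{proof}
By a diagonal argument the set of possible limit laws is weakly closed. So we may assume that $\tau$ takes finitely many values $0<s_1<\ldots<s_m$. The conditional probability $p_j(B)=\P(\tau\le s_j\mid B)$ depends only on the path up to time $s_j$, and $p_m=1$. Let $\vartheta$ be uniform on $(0,1)$ and independent of $B$. Then $\min\{s_j:\vartheta\le p_j(B)\}$ has the same joint law with $B$ as $\tau$ has. By $L^1$-approximation and closedness, we may replace each $p_j$, $j<m$, by a continuous $[0,1]$-valued function of finitely many values $B(s)$, $s\le s_j$.

Put $k_n=\lceil\sqrt{d_n}\,\rceil$. Let $\vartheta_n$ be the standard normal distribution function evaluated at the first coordinate of $k_n^{-1/2}S_{k_n}$. The first $k_n$ summands are negligible in $B^n(s)=d_n^{-1/2}S_{\lfloor d_ns\rfloor}$, so $(\vartheta_n,B^n)\Longrightarrow(\vartheta,B)$. For large $n$,
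$$
N_n=\min\{\lfloor d_ns_j\rfloor:\ \vartheta_n\le p_j(B^n)\}
$$
is a stopping index. Since $\P(\vartheta=p_j(B))=0$, the continuous mapping theorem completes the proof.
\end{proof}

We will use the following form of Rost's embedding theorem \cite{Rost}, see \cite[Theorem 2.1]{GKL}.

\smallskip
(R) \emph{Let $\mu$ be a probability measure with compact support in an open ball $D$ centered at $0$. If $\int f\,d\mu\ge f(0)$ for every subharmonic function $f$ on $D$, then there is a stopping time $\sigma$, not exceeding the exit time of $B$ from $D$, such that $B(\sigma)$ has the law $\mu$.}

\section{The potential and the indicator of a stable distribution}

\subsection{Definition and general properties}

The function $2\psi(t)/(t^\top\Sigma t)$ is locally integrable and homogeneous of degree $\alpha-2$. Define the \emph{potential} $g_\Sigma$ of $Y$ as the real tempered distribution with
\begin{equation}\label{pot}
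\hat g_\Sigma(t)=\frac{2\psi(t)}{t^\top\Sigma t}.
\end{equation}
It is homogeneous of degree $2-r-\alpha$. We write $g_\Sigma\ge0$ if it is a nonnegative measure. When no matrix is mentioned, the potential means $g=g_I$. For nonsingular $A$ a change of variables shows that
\begin{equation}\label{lin}
\text{the potential of $AY$ is nonnegative}\iff g_\Sigma\ge0\ \text{ for }\Sigma=(A^\top A)^{-1}.
\end{equation}

For real $f\in C_c^\infty(\R^r)$ put
$$
w_f(x)=\frac1{(2\pi)^r}\int\big(1-e^{it^\top x}\big)\frac{2\hat f(-t)}{|t|^2}\,dt .
$$
The integral of the modulus of the integrand is at most $C\log(2+|x|)$, and it is bounded if $r\ge3$. The function $w_f$ is real and smooth, its gradient is bounded, $w_f(0)=0$ and $\frac12\Delta w_f=f$. By Liouville's theorem the last two properties and the growth bound determine $w_f$. By Fubini's theorem
\begin{equation}\label{pair}
\langle g,f\rangle=\frac1{(2\pi)^r}\int\frac{2\psi(t)\hat f(-t)}{|t|^2}\,dt=\mathcal Aw_f .
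\end{equation}
Taking $f=\frac12\Delta\phi$ with $\phi\in C_c^\infty(\R^r\setminus\{0\})$ we obtain
\begin{equation}\label{poi}
\tfrac12\Delta g=\Pi\quad\text{on }\R^r\setminus\{0\}.
\end{equation}
Finally, let $Z$ be given by \eqref{Z} with $\E U<\infty$. Since $|1-e^{-z}|\le|z|$ for $\Re z\ge0$, dominated convergence gives
\begin{equation}\label{small}
\frac{\E w_f(\varepsilon Z)}{\varepsilon^\alpha}=\frac1{(2\pi)^r}\int\frac{1-\E e^{-\varepsilon^\alpha U\psi(t)}}{\varepsilon^\alpha}\cdot\frac{2\hat f(-t)}{|t|^2}\,dt\longrightarrow\E U\cdot\langle g,f\rangle\qquad(\varepsilon\downarrow0).
\end{equation}

\subsection{The indicator of a bivariate stable distribution}

For the rest of Section 3 let $r=2$, let $Y$ be full, and identify $\R^2$ with $\mathbb C$. Using principal branches, put
$$
K(z)=\frac{\Re\,(-z)^\alpha}{\alpha\sin\pi\alpha}\quad(\alpha\ne1),\qquad K(z)=\frac1\pi\Re\,[z\log(-z)]\quad(\alpha=1).
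$$
In both cases $K$ extends continuously to $\mathbb C$, and $K(\bar z)=K(z)$. For a real $(2\times2)$-matrix $A$, singular or not, define the \emph{indicator} of $AY$ by
\begin{equation}\label{ind}
H_A(\theta)=\int K(e^{-i\theta}A\xi)\,\Gamma(d\xi)-\frac1\pi\Re\,(e^{-i\theta}Ab).
\end{equation}
It is $2\pi$-periodic in $\theta$ and jointly continuous in $(A,\theta)$.

\begin{lemma}
The potential of $AY$ is the function $\rho e^{i\theta}\mapsto\rho^{-\alpha}H_A(\theta)$. In the sense of distributions on the circle,
\begin{equation}\label{ode}
H_A''+\alpha^2H_A=2\Gamma_A .
\end{equation}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(\mathbb C\setminus\{0\})$ we have $w_f(z)=\pi^{-1}\int f(x)\log|1-z/x|\,dx$. For $\zeta>0$, and hence by analytic continuation for $\zeta\notin(-\infty,0]$,
$$
\int_0^\infty\big[\log(1+y\zeta)-y\kappa(y)\zeta\big]\frac{dy}{y^{1+\alpha}}=
\begin{cases}\pi\zeta^\alpha/(\alpha\sin\pi\alpha),&\alpha\ne1,\\ \zeta-\zeta\log\zeta,&\alpha=1.\end{cases}
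$$
Apply \eqref{pair} to $AY$, interchange the integrations and use this formula with $\zeta=-A\xi/x$. For $\alpha=1$ the terms linear in $\xi$ vanish because $\int\xi\,\Gamma(d\xi)=0$. This identifies the potential away from the origin. The difference between the potential and $\rho^{-\alpha}H_A(\theta)$ is therefore supported at $0$. It is homogeneous of degree $-\alpha>-2$, so it is zero. Equation \eqref{ode} is \eqref{poi} in polar coordinates.
\end{proof}

Call the connected components of the subset $\{H_A<0\}$ of the circle the \emph{negative arcs} of $H_A$.

\begin{lemma}
Let $A$ be nonsingular.

{\rm(a)} No negative arc is the whole circle, and $H_A$ is strictly convex on each of them.

{\rm(b)} Each negative arc is followed by an open interval of length $\pi/\alpha$ on which $H_A>0$. In particular, there are fewer than $2\alpha$ negative arcs.

{\rm(c)} If there are three negative arcs, then each of them has positive $\Gamma_A$-measure.
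\end{lemma}

\begin{proof}
Write $H=H_A$. Integrating \eqref{ode} gives $\int H\,d\theta>0$. On a negative arc $H''\ge-\alpha^2H>0$. This proves (a).

Let $\theta_0$ be the right endpoint of a negative arc. Then $H(\theta_0)=0$, and $H'(\theta_0+)\ge H'(\theta_0-)>0$ by \eqref{ode} and convexity. Solving \eqref{ode} on the line, we get for $0<s<\pi/\alpha$
$$
\alpha H(\theta_0+s)=H'(\theta_0+)\sin\alpha s+2\int_{(\theta_0,\theta_0+s]}\sin\alpha(\theta_0+s-\theta)\,\Gamma_A(d\theta)>0 .
$$
So the number $n$ of negative arcs satisfies $n\pi/\alpha<2\pi$. This proves (b).

On a negative arc of zero $\Gamma_A$-measure, $H$ is a sinusoid of frequency $\alpha$ vanishing at both ends. So this arc has length $\pi/\alpha$. Together with three positive intervals this would give total length $4\pi/\alpha>2\pi$. This proves (c).
\end{proof}

\subsection{The choice of the covariance matrix}

Let $\mathcal C(A)$ be the convex hull of the points $e^{2i\theta}$, where $\theta$ runs over the points of global minimum of $H_A$. Call $A$ \emph{balanced} if it is nonsingular and $0\in\mathcal C(A)$.

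\begin{lemma}
A balanced matrix exists.
\end{lemma}

\begin{proof}
For $k\in\mathbb C$, $|k|\le1$, consider the real-linear map $A_k\xi=\xi+k\bar\xi$. Its determinant is $1-|k|^2$. We first show that
\begin{equation}\label{bd}
\mathcal C(A_k)=\{k\}\quad\text{if }|k|=1 .
\end{equation}
Let $k=e^{2i\varphi}$. Then $A_k\xi=2e^{i\varphi}\Re(e^{-i\varphi}\xi)$, so $\Gamma_{A_k}$ is concentrated at the angles $\varphi$ and $\varphi+\pi$. It is nonzero because $Y$ is full. By \eqref{ind} the function $H(\theta)=H_{A_k}(\varphi+\theta)$ is even. By \eqref{ode} it is a nonzero sinusoid of frequency $\alpha$ on $(0,\pi)$, and $H'(0+)\ge0\ge H'(\pi-)$.

Suppose that $H$ has a minimum at $\theta_0\in(0,\pi)$. Then $H(\theta)=-C\cos\alpha(\theta-\theta_0)$ on $(0,\pi)$ with $C>0$. The two inequalities for the derivatives become $\sin\alpha\theta_0\le0$ and $\sin\alpha(\pi-\theta_0)\le0$. Hence $\alpha\theta_0\ge\pi$ and $\alpha(\pi-\theta_0)\ge\pi$, which contradicts $\alpha<2$. So the minimum is attained only at $0$ or $\pi$, and \eqref{bd} follows.

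By the continuity of \eqref{ind}, the map $k\mapsto\mathcal C(A_k)$ has a closed graph. On the disc $|k|\le2$ put $F(k)=k-\mathcal C(A_k)$ for $|k|\le1$ and $F(k)=\{0\}$ for $|k|\ge1$. By \eqref{bd} the two definitions agree on the unit circle. Thus $F$ has a closed graph, and its values are nonempty compact convex subsets of the disc. Kakutani's fixed point theorem gives a point $k\in F(k)$. Necessarily $|k|<1$ and $0\in\mathcal C(A_k)$.
\end{proof}

The next lemma shows that three well-separated negative values of one indicator rule out all covariance matrices at once.

\begin{lemma}
Let $A$ be nonsingular. Suppose that $H_A$ is negative at three points which cut the circle into arcs longer than $\pi/\alpha$. Then $H_{A'}$ takes a negative value for every nonsingular $A'$.
\end{lemma}

\begin{proof}
Replacing $Y$ by $AY$, assume that $A=I$. The hypothesis implies that $\delta=2-\alpha\in(0,\frac12)$ and that each of the three arcs is shorter than $2\pi-2\pi/\alpha<\pi$. Let $\Sigma=(A'^\top A')^{-1}$ have eigenvalues $\lambda_1\ge\lambda_2$, and let $v$ be a unit eigenvector for $\lambda_2$. Then
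\begin{equation}\label{op}
\operatorname{tr}(\Sigma\nabla^2)=\lambda_1\Delta-(\lambda_1-\lambda_2)\partial_v^2 .
\end{equation}
We will construct a homogeneous function that is subharmonic for this operator and has a negative integral with respect to $\Gamma$.

At least one of the three open arcs contains neither $v$ nor $-v$. After a rotation this is the arc $|\theta|<\varphi/2$, with endpoints $a_\pm=e^{\pm i\varphi/2}$. Then $v=\pm ie^{-i\zeta/2}$, that is, $v^2=-e^{-i\zeta}$, where $|\zeta|\le\pi-\varphi$. Put $\beta=\pi-\alpha\varphi/2$. From $\pi/\alpha<\varphi<2\pi-2\pi/\alpha$ we get
\begin{equation}\label{ang}
\pi\delta<\beta<\pi/2,\qquad|\zeta|\le\pi-\varphi=\beta-\delta\varphi/2 .
\end{equation}
Hence the numbers $c_\pm=\sin(\beta\pm\zeta)$ are positive. Define
$$
h(z)=c_+K(z/a_+)+c_-K(z/a_-).
$$
This function is continuous, homogeneous of degree $\alpha$, and harmonic off the rays through $a_\pm$. By \eqref{ind},
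\begin{equation}\label{neg}
\int h\,d\Gamma=c_+H_I(\varphi/2)+c_-H_I(-\varphi/2)<0 .
\end{equation}

Off the two rays,
$$
\partial_v^2h(z)=\frac{\alpha-1}{\sin\pi\alpha}\Re W(z),\qquad W(z)=v^2\sum_\pm c_\pm a_\pm^{-2}(-z/a_\pm)^{-\delta}.
$$
We claim that $\Re W>0$. By homogeneity it suffices to take $|z|=1$. Outside the arc write $z=-e^{i\theta}$ with $|\theta|<\pi-\varphi/2$. The principal argument of $-z/a_\pm$ is $\theta\mp\varphi/2$, so
$$
W(z)=e^{-i\zeta-i\delta\theta}\big(c_+e^{i\beta}+c_-e^{-i\beta}\big)=e^{-i\delta\theta}\sin2\beta .
$$
This has a positive real part because $|\delta\theta|<\pi/2$. Inside the arc write $z=e^{i\theta}$ with $|\theta|<\varphi/2$. Now the principal argument of $-z/a_\pm$ is $\theta\mp\varphi/2\pm\pi$, so
$$
W(z)=e^{-i\zeta-i\delta\theta}\big(c_+e^{i(\beta-\pi\delta)}+c_-e^{-i(\beta-\pi\delta)}\big).
$$
The sum in parentheses is nonzero, and its argument $\gamma$ satisfies $|\gamma|\le\beta-\pi\delta$. Since $c_+-c_-=2\cos\beta\sin\zeta$, the numbers $\gamma$ and $\zeta$ have the same sign. By \eqref{ang},
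$$
|\gamma-\zeta-\delta\theta|\le\max\{|\gamma|,|\zeta|\}+\delta\varphi/2\le\beta<\pi/2 .
$$
The claim is proved. Since $\sin\pi\alpha<0$, we have $\partial_v^2h<0$ off the rays. By \eqref{op}, $\operatorname{tr}(\Sigma\nabla^2h)\ge0$ there.

Across the ray through $a_\pm$, with unit normal $n$, the normal derivative of $h$ jumps by $2c_\pm|z|^{\alpha-1}$. This contributes to $\operatorname{tr}(\Sigma\nabla^2h)$ a measure on the ray with the positive density $2c_\pm|z|^{\alpha-1}n^\top\Sigma n$. Consequently $h(A'^{-1}z)$ is subharmonic on $\mathbb C\setminus\{0\}$. Write it as $\rho^\alpha\eta(\theta)$, so that $\eta''+\alpha^2\eta$ is a nonnegative measure. By \eqref{ode} and integration by parts on the circle,
$$
\int h\,d\Gamma=\int\eta\,d\Gamma_{A'}=\frac12\int H_{A'}(\theta)\,(\eta''+\alpha^2\eta)(d\theta).
$$
If $H_{A'}$ were nonnegative, this would contradict \eqref{neg}.
\end{proof}

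\begin{theorem}
Let $Y$ be a full strictly $\alpha$-stable vector in $\R^2$, $0<\alpha<2$. Exactly one of the following statements holds:
\begin{enumerate}
\item[{\rm(A)}] $g_\Sigma\ge0$ for some positive definite matrix $\Sigma$;
\item[{\rm(B)}] $H_A$ has three negative arcs for some nonsingular matrix $A$.
\end{enumerate}
If $A$ is any balanced matrix, then {\rm(A)} holds if and only if $H_A\ge0$, and in that case one can take $\Sigma=(A^\top A)^{-1}$.
\end{theorem}

\begin{proof}
By \eqref{lin} and Lemma 3, (A) means that $H_{A'}\ge0$ for some nonsingular $A'$. If (B) holds, choose one point in each negative arc. By Lemma 4(b) these points satisfy the hypothesis of Lemma 6. So (A) and (B) exclude each other.

Let $A$ be balanced; such a matrix exists by Lemma 5. It remains to show that if $\min H_A<0$, then $H_A$ has three negative arcs. By Lemma 4(a) each negative arc contains at most one point of global minimum. Suppose there are at most two such points. Then $0\in\mathcal C(A)$ forces exactly two of them, at angular distance $\pi/2$. They lie in different negative arcs, so by Lemma 4(b) their distance exceeds $\pi/\alpha>\pi/2$, a contradiction. Thus there are at least three negative arcs. Since $2\alpha<4$, there are exactly three.
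\end{proof}

\section{Convergence of the distributions of stopped random sums to scale-mixed stable laws}

\subsection{General criterion for a given covariance matrix}

\begin{theorem}
Let $Y$ be a full strictly $\alpha$-stable vector in $\R^r$, $r\ge2$, $0<\alpha<2$. Let $U\ge0$, $0<\E U<\infty$, and let $\Sigma$ be positive definite. The following statements are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $U^{1/\alpha}\circ Y$ is $\Sigma$-attainable;
\item[{\rm(ii)}] $g_\Sigma\ge0$;
\item[{\rm(iii)}] there is a nondecreasing right-continuous family of finite stopping times $T_u$ such that the process $\Sigma^{1/2}B(T_u)$ has the same law as the process $Y_u$.
\end{enumerate}
If they hold, then there is a constant $c>0$, depending only on the law of $Y$ and on $\Sigma$, with the following property. For any centered i.i.d.\ summands with covariance matrix $\Sigma$ there are stopping indices $N_n$ such that
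\begin{equation}\label{lim}
d_n^{-1/2}S_{N_n}\Longrightarrow U^{1/\alpha}\circ Y,\qquad N_n/d_n\Longrightarrow c\,U^{2/\alpha}\circ S(\alpha/2,1).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{lin} we may assume that $\Sigma=I$.

\smallskip
(i)$\Rightarrow$(ii). By Lemma 1(a), $U^{1/\alpha}\circ Y\eqd B(\tau)$ with $\E\log(1+\tau)<\infty$. Let $B^*=\sup_{s\le\tau}|B(s)|$. Since $\P(B^*>x)\le\P(\tau>x)+r/x$, the variable $\log(2+B^*)$ is integrable. For $f\ge0$, It\^o's formula gives $\E w_f(\varepsilon B(\tau\wedge s))\ge0$. By dominated convergence $\E w_f(\varepsilon B(\tau))\ge0$. Now \eqref{small} yields $\langle g,f\rangle\ge0$.

\smallskip
(iii)$\Rightarrow$(ii). No integrability of $T_u$ is assumed here, so we localize. Take $Y_u=B(T_u)$ and $w(x)=w_f(\varepsilon x)$ with $f\ge0$. By \eqref{small} with $U=1$ it suffices to prove that $m=\E w(Y)\ge0$. Let $\tau$ be the exit time of $B$ from a ball so large that $\P(T_1<\tau)>0$. For $1\le j\le n$ put
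$$
\xi_j=w\big(n^{1/\alpha}[Y_{j/n}-Y_{(j-1)/n}]\big),\qquad
\eta_j=w\big(n^{1/\alpha}[B(T_{j/n}\wedge\tau)-B(T_{(j-1)/n}\wedge\tau)]\big).
$$
The $\xi_j$ are independent copies of the integrable variable $w(Y)$. Since $w$ is subharmonic and $w(0)=0$, optional stopping gives $\E\eta_j\ge0$. Let $J$ be the number of $j\in\{1,\ldots,n\}$ with $T_{j/n}<\tau$. Then $\eta_j=\xi_j$ for $j\le J$ and $\eta_j=0$ for $j>J+1$. Moreover, $|\eta_j|\le C\log(2+n)$ for all $j$. Therefore
$$
0\le\E\sum_{j=1}^n\eta_j\le m\,\E J+\E\max_{l\le n}\Big|\sum_{j=1}^l(\xi_j-m)\Big|+C\log(2+n).
$$
The middle term is $o(n)$, by truncation and Doob's inequality. Since $\E J\ge n\P(T_1<\tau)$, we get $m\ge0$.

\smallskip
Now assume (ii). We will construct an embeddable process $(T_u,Y_u)$ with $T_1\eqd c\,S(\alpha/2,1)$. In Steps 1--3 we assume in addition that $g$ is a smooth function off the origin.

\smallskip
\emph{Step 1. A compactly supported law.} Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $L>2$ put
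$$
v(x)=\big[\chi(|x|)-\chi(|x|/L)\big]g(x)\ge0 .
$$
By \eqref{poi}, $\Delta v\ge0$ outside the set $Q=\{1\le|x|\le2\}\cup\{L\le|x|\le2L\}$. By homogeneity, $|\frac12\Delta v|\le C_0|x|^{-r-\alpha}$ on $Q$, with $C_0>0$ independent of $L$. Let $p(x)=C_0|x|^{-r-\alpha}\mathbf 1(x\in Q)$ and $a=1/\int p\,dx$. Then
$$
\mu(dx)=a\big(p(x)+\tfrac12\Delta v(x)\big)\,dx
$$
is a probability measure. If $f$ is subharmonic in the ball $|x|<3L$, then $a\int fp\,dx\ge f(0)$ because $p$ is radial, and $\int f\Delta v\,dx\ge0$ because $v\ge0$. By (R), $\mu$ is the law of $B(\sigma)$, where $\sigma$ does not exceed the exit time from this ball. In particular, $0<\E\sigma<\infty$ and $\E B(\sigma)=0$.

\smallskip
\emph{Step 2. Mixing over all scales.} For $q\ge0$ and $t\in\R^r$ put
$$
\Psi(q,t)=\frac1{a\log L}\int_0^\infty\E\big[1-\exp\{-qy^2\sigma+iy\,t^\top B(\sigma)\}\big]\frac{dy}{y^{1+\alpha}} .
$$
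The expectation is $O(y^2)$ as $y\to0$. So the integral converges, and $\Psi$ is continuous.

Let $R$ be independent of $(B,\sigma)$ with $\P(R>y)=y^{-\alpha}$, $y\ge1$. Concatenate independent copies of the stopped Brownian path $RB(s/R^2)$, $0\le s\le R^2\sigma$. By the strong Markov property this gives a Brownian motion $\tilde B$ with stopping times $0=\Theta_0\le\Theta_1\le\ldots$ such that the increments of $(\Theta_j,\tilde B(\Theta_j))$ are independent copies of $(R^2\sigma,RB(\sigma))$. Put
$$
B^n(s)=n^{-1/\alpha}\tilde B(n^{2/\alpha}s),\qquad T^n_u=n^{-2/\alpha}\Theta_{\lfloor nu/(\alpha a\log L)\rfloor}.
$$
The law of $n^{-1/\alpha}R$, multiplied by $n$, is $\alpha y^{-1-\alpha}dy$ on $[n^{-1/\alpha},\infty)$. Hence
$$
\E\exp\{-qT^n_u+it^\top B^n(T^n_u)\}\longrightarrow e^{-u\Psi(q,t)},
$$
and the same computation applies to the independent increments of $(T^n_u,B^n(T^n_u))$. By Lemma 1(b), $\Psi$ is the exponent of an embeddable L\'evy process.

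\smallskip
\emph{Step 3. The two marginals.} We have $1-\hat\mu(t)=a[\hat p(0)-\hat p(t)+\frac12|t|^2\hat v(t)]$. By the homogeneity of $g$,
$$
\int_0^\infty y^{1-\alpha-r}v(x/y)\,dy=g(x)\int_0^\infty\big[\chi(y)-\chi(y/L)\big]\frac{dy}y=g(x)\log L .
$$
Taking Fourier transforms gives $\int_0^\infty y^{1-\alpha}\hat v(yt)\,dy=\hat g(t)\log L$. The function $p$ is radial, and $\int|x|^\alpha p(x)\,dx$ does not depend on $L$. Using \eqref{pot} we conclude that
\begin{equation}\label{space}
\Psi(0,t)=\psi(t)+\frac{C_1|t|^\alpha}{\log L},
\end{equation}
with $C_1$ independent of $L$.

Next, $\Psi(q,0)=\Psi(1,0)q^{\alpha/2}$. Up to positive factors depending only on $r$ and $\alpha$, the number $\Psi(1,0)$ equals $\E\sigma^{\alpha/2}/(a\log L)$, and the mean of $\Psi(0,\cdot)$ over the unit sphere equals $\E|B(\sigma)|^\alpha/(a\log L)$. Since $r\ge2$, the process $|B(s\wedge\sigma)|^{\alpha/2}$ is a bounded submartingale. The Burkholder--Davis--Gundy inequality and Doob's $L^2$-inequality give
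$$
\E\sigma^{\alpha/2}\le C\,\E\sup_{s\le\sigma}|B(s)|^\alpha\le4C\,\E|B(\sigma)|^\alpha .
$$
Therefore
\begin{equation}\label{time}
\Psi(1,0)\le C(r,\alpha)\max_{|t|=1}|\Psi(0,t)| .
\end{equation}

\smallskip
\emph{Step 4. Passage to the limit.} In general the homogeneous measure $g$ is the product of $\rho^{1-\alpha}d\rho$ and a finite measure on the sphere. Average $\psi(Ot)$ over rotations $O$, using a smooth probability density concentrated near the identity. The result is a strictly $\alpha$-stable exponent, uniformly close to $\psi$ on the sphere. Its potential is the corresponding average of rotations of $g$, so it is nonnegative and smooth off the origin.

Apply Steps 1--3 to such averages, with $L$ large. By \eqref{space} we get embeddable processes with exponents $\Psi_j$ such that $\Psi_j(0,\cdot)\to\psi$ locally uniformly. By \eqref{time} the numbers $\Psi_j(1,0)$ are bounded. So the values of these processes at $u=1$ are tight. Along a subsequence, their finite-dimensional distributions converge to those of a L\'evy process $(T_u,Y_u)$ with $T_1\eqd c\,S(\alpha/2,1)$, $c\ge0$. By Lemma 1(b) this process is embeddable. We have $c>0$, because $Y_1=B(T_1)$ is not identically zero. This proves (iii).

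Finally, take $U$ independent of this construction and include it in the initial $\sigma$-algebra. Then $T_U$ is a stopping time, $B(T_U)\eqd U^{1/\alpha}\circ Y$ and $T_U\eqd c\,U^{2/\alpha}\circ S(\alpha/2,1)$. Lemma 2 gives \eqref{lim}. Since $\E\log(1+T_U)<\infty$, statement (i) follows.
\end{proof}

\begin{remark}
If $r\ge3$, then the first convergence in \eqref{att} alone implies (ii). Indeed, let $\Sigma=I$ and $R^2\ge2r$. By Kolmogorov's inequality, after a visit to the ball of radius $R\sqrt{d_n}$ the walk stays in the doubled ball for the next $\lfloor d_n\rfloor$ steps with probability at least $\frac12$. Esseen's bound $\sup_x\P(|S_k-x|\le1)\le Ck^{-r/2}$ for nondegenerate i.i.d.\ summands \cite{Es} then gives, for large $n$ and $L\ge1$,
$$
\P\big(|S_k|\le R\sqrt{d_n}\text{ for some }k\ge Ld_n\big)\le\frac2{d_n}\sum_{k\ge Ld_n}\P\big(|S_k|\le2R\sqrt{d_n}\big)\le C'R^rL^{1-r/2}.
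$$
So $N_n/d_n$ is tight. Since $w_f$ is bounded for $r\ge3$, the proof of (i)$\Rightarrow$(ii) needs no moment of $\tau$.
\end{remark}

\subsection{Convergence to bivariate scale-mixed stable laws}

We can now prove the main limit theorem.

\begin{theorem}
Let $Y$ be a full strictly $\alpha$-stable vector in $\R^2$, $0<\alpha<2$, and let $Z=U^{1/\alpha}\circ Y$, where $U\ge0$ and $0<\E U<\infty$.
\begin{enumerate}
\item[{\rm1.}] $Z$ is attainable if and only if no indicator $H_A$ with nonsingular $A$ has three negative arcs. Equivalently, $H_A\ge0$ for one, and then for every, balanced matrix $A$.
\item[{\rm2.}] $Z$ is attainable in each of the following cases:
\begin{enumerate}
\item[{\rm(a)}] $\alpha\le3/2$;
\item[{\rm(b)}] $Y$ is symmetric;
\item[{\rm(c)}] $Y$ has independent coordinates, or $\Gamma$ is supported by a closed half-circle.
\end{enumerate}
\item[{\rm3.}] For each $\alpha\in(3/2,2)$ the laws of $Y$ for which $Z$ is not attainable form a nonempty weakly open subset of the full strictly $\alpha$-stable laws. This subset contains the law whose spectral measure consists of unit masses at the three cube roots of unity.
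\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorems 1 and 2.

To prove part 2, suppose that some $H_A$ has three negative arcs. By Lemma 4(b), $3<2\alpha$, which excludes (a). If $Y$ is symmetric, then $H_A$ has period $\pi$ and the number of negative arcs is even, which excludes (b). By Lemma 4(b,c), the support of $\Gamma_A$ contains three points that cut the circle into arcs longer than $\pi/2$. Each of these arcs is shorter than $\pi$, so the origin lies in the interior of the triangle with these vertices. This property passes from $\Gamma_A$ to $\Gamma$. It fails for a measure on a closed half-circle. It also fails for a measure on $\{\pm1,\pm i\}$, which is the case of independent coordinates. This excludes (c).

For the law in part 3 the periodic solution of \eqref{ode} is unique, since $\alpha$ is not an integer. It has period $2\pi/3$ and equals
$$
H_I(\theta)=\frac{\cos\alpha(\theta-\pi/3)}{\alpha\sin(\pi\alpha/3)},\qquad0\le\theta\le2\pi/3 .
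$$
At the three atoms its value is $\alpha^{-1}\cot(\pi\alpha/3)<0$, and $2\pi/3>\pi/\alpha$. By Lemma 6 and Theorem 2, $Z$ is not attainable.

Finally, every exceptional law satisfies the hypothesis of Lemma 6 for some $A$. Weak convergence of strictly $\alpha$-stable laws implies weak convergence of their spectral measures. Since $\alpha\ne1$, formula \eqref{ind} shows that the three negative values of $H_A$ remain negative for all nearby laws. So the exceptional set is open.
\end{proof}

If $\Sigma$ is multiplied by $s>0$, then the constant $c$ in \eqref{lim} can be replaced by $c/s$. So we may take $c=2$. With $U=G_{\nu,1}$ we obtain the following statement.

\begin{corollary}
Let $\nu>0$, and let a full strictly $\alpha$-stable vector in $\R^2$ with exponent $\psi$ satisfy one of the conditions {\rm(a)--(c)} of Theorem $3$. Then there is a positive definite matrix $\Sigma$ such that any centered i.i.d.\ summands with covariance matrix $\Sigma$ admit stopping indices $N_n$ for which
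$$
N_n/d_n\Longrightarrow2M_{\alpha/2,\nu},\qquad\E\exp\{i\,d_n^{-1/2}t^\top S_{N_n}\}\longrightarrow(1+\psi(t))^{-\nu},\quad t\in\R^2 .
$$
\end{corollary}

The limit of the indices here is the one in Corollary 8 of \cite{KZ}, where the indices are independent of the summands and the resulting Linnik law is elliptically contoured. Thus the same limit law of the number of summands produces non-elliptical and skewed Linnik laws once the indices are allowed to be stopping times.

Statement (iii) of Theorem 2 translates Theorem 3 to processes.

\begin{corollary}
Let $0<\alpha<2$. Every full strictly $\alpha$-stable L\'evy process in the plane is a time change of a Brownian motion with a suitable covariance matrix if and only if $\alpha\le3/2$. Those that are symmetric or have independent coordinates are such time changes for every $\alpha$.
\end{corollary}

\begin{remark}
The freedom to choose $\Sigma$ is essential. For $\alpha\le1/2$ we have $K\ge0$, so every $\Sigma$ works. For $1/2<\alpha<1$ we have $K(1)=\alpha^{-1}\cot\pi\alpha<0$, so $\Sigma=I$ fails whenever $\Gamma$ is close to a point mass.
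\end{remark}

\begin{remark}
The assumption $\E U<\infty$ cannot be dropped from the negative results. If $U=S(\gamma,1)$ with $\alpha\gamma\le3/2$, then the bivariate vector $U^{1/\alpha}\circ Y$ is full and strictly $\alpha\gamma$-stable. By Theorem 3 it is attainable for every full $Y$.
\end{remark}

\subsection{Convergence in dimension three and higher}

Beyond the plane there is no range of $\alpha$ in which all laws are attainable.

\begin{theorem}
Let $r\ge3$, $0<\alpha<2$, $U\ge0$ and $0<\E U<\infty$. Among the full strictly $\alpha$-stable laws on $\R^r$ with the weak topology, the laws of $Y$ for which $U^{1/\alpha}\circ Y$ is attainable form a nowhere dense set. The closure of this set contains no law whose spectral measure has atoms spanning $\R^r$.
\end{theorem}

\begin{proof}
Laws with atoms spanning $\R^r$ are dense, since one can add $\varepsilon\sum_j|t_j|^\alpha$ to any exponent. So it suffices to prove the second statement.

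Let $Y$ have such a law. Suppose that $Y^{(n)}\Longrightarrow Y$ and that $U^{1/\alpha}\circ Y^{(n)}$ is $\Sigma_n$-attainable. Along a subsequence, $A_n=\Sigma_n^{-1/2}/\|\Sigma_n^{-1/2}\|$ converges to a matrix $A\ne0$, possibly singular. By Theorem 2 and \eqref{lin}, the potentials of $A_nY^{(n)}$ are nonnegative. The exponents of $A_nY^{(n)}$ converge to that of $AY$ and are bounded in modulus by $C|t|^\alpha$. By \eqref{pair}, the potential $g$ of $AY$ is nonnegative.

Some atom $\xi$ of $\Gamma$ satisfies $x_0=A\xi\ne0$. Let $D$ be the ball of radius $|x_0|/2$ around $x_0$. Let $P$ be the Newtonian potential, for the operator $\frac12\Delta$, of the L\'evy measure of $AY$ restricted to $D$. By \eqref{poi} and Weyl's lemma, $g+P$ is harmonic in $D$. Since $g\ge0$, the function $P$ is essentially bounded near $x_0$. On the other hand, this L\'evy measure dominates a positive multiple of the length measure on a segment through $x_0$. Since $\int_0^1s^{2-r}ds=\infty$, Fatou's lemma gives $P(x)\to\infty$ as $x\to x_0$. This contradiction proves the theorem.
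\end{proof}

\begin{remark}
The set in Theorem 4 is nevertheless much larger than the elliptically contoured family. Let $\alpha\ne1$, let $\phi$ be any smooth real function on the sphere, and let $\Delta_S$ be the spherical Laplacian. For small $\varepsilon$ the function $\frac12[\Delta_S+\alpha(\alpha+r-2)](1+\varepsilon\phi)$ is positive. Take it as the density of $\Gamma$. By \eqref{poi}, the difference $g(x)-|x|^{2-r-\alpha}(1+\varepsilon\phi(x/|x|))$ is harmonic off the origin and homogeneous of non-integer degree, so it vanishes. Hence $g\ge0$ for small $\varepsilon$, and the corresponding scale mixtures are attainable. They are asymmetric if $\phi$ is not even. For $r\ge3$ we do not have an analogue of Theorem 1 that would eliminate $\Sigma$ from the criterion.
\end{remark}

\end{document}
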